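\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{FF_N(K)}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\bL}{\overline{\mathcal L}}
\newcommand{\rk}{\operatorname{rk}}

\title{The exact Lipschitz locus and a global stability theorem\\
for interpolated zigzag persistent homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding linearly interpolated filtering values makes zigzag persistence diagrams differentiable almost everywhere, but leaves them discontinuous.
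Ferrari, Bannwart and Biagetti proved that this map is locally Lipschitz in the bottleneck distance away from a null set, which only bounds the region of failure.
We determine that region exactly, by a homological test.
At every other point we compute the optimal bottleneck Lipschitz constant and prove Lipschitz continuity in the stronger $1$-Wasserstein distance.
We then prove a stability theorem with no exclusion set: for any two filtering functions on $N$ time steps, the $1$-Wasserstein distance between the diagrams, integrated over the threshold, is at most $N+2$ times the $\ell^1$ distance between the functions. We find the optimal weight of each time step in this bound.
Finally, we show that subgradient descent on a fixed-threshold loss can circle forever without approaching a critical point, and that averaging over the threshold restores the standard convergence guarantee.
\end{abstract}

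\section{Introduction}
\label{sec:intro}

Gradient-based optimization of persistence diagrams rests on two properties: the diagram is a piecewise smooth function of the filtering values \cite{leygonie}, and it is a Lipschitz function of them \cite{ceh,skraba}. Together they give convergence of stochastic subgradient descent (SSD) for tame losses \cite{carriere,davis}. For data that evolve in time, the relevant invariant is zigzag persistence \cite{carlsson}. Ferrari, Bannwart and Biagetti \cite{fbb} recently obtained the first property in this setting. They interpolate the filtering values linearly in time and place the endpoints of bars at the instants where these values cross a threshold.

The second property fails, because an arbitrarily small perturbation can break a long bar in two. The main theorem of \cite{fbb} states that the diagram is locally Lipschitz, in the bottleneck distance, outside a null set $\cN_p$. It leaves three questions open. The set $\cN_p$ is only an upper bound for the region of failure, and the best Lipschitz constant is not determined. The theorem does not say how far the diagram moves when $\cN_p$ is crossed. It also gives no convergence guarantee for SSD, a gap that its authors point out.

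We answer the three questions. In Section~\ref{sec:local} we single out a subset $\cE_p\subseteq\cN_p$ by a homological condition, prove that the diagram is locally Lipschitz at a point if and only if that point lies outside $\cE_p$, and compute the best constant (Theorem~\ref{thm:local}). In Section~\ref{sec:global} we prove a sharp Wasserstein estimate, integrated over the threshold, for every pair of filtering functions (Theorem~\ref{thm:global}). Its constant does not depend on the complex. The reason is that, although one discontinuity can rearrange arbitrarily many bars, their displacements telescope. In Section~\ref{sec:opt} we show that the convergence guarantee is false at a fixed threshold (Proposition~\ref{prop:counter}), and that it holds for the threshold-averaged loss once a jump term is added to the backpropagated gradient (Theorem~\ref{thm:ssd}). Appendix~\ref{app:related} discusses earlier work and the ideas we borrow from it, and Appendix~\ref{app:proofs} contains the proofs.

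\section{Background}
\label{sec:bg}

Section~\ref{sec:zigzag} fixes notation for zigzag diagrams and their distances, and Section~\ref{sec:interp} recalls the construction of \cite{fbb}. Throughout, $K$ is a finite simplicial complex, $p\ge0$ and $N\ge1$ are integers, and $T:=N+1$. For a subcomplex $Y\subseteq K$ we write $Z(Y)$ and $B(Y)$ for its spaces of $p$-cycles and $p$-boundaries over a fixed field, $H(Y):=Z(Y)/B(Y)$, and $\beta(Y):=\dim H(Y)$.

\subsection{Zigzag persistent homology}
\label{sec:zigzag}

\paragraph{Timed sequences.} A \emph{timed sequence} consists of subcomplexes $X_0,\dots,X_n$ of $K$, with $X_0=X_n=\emptyset$, and times $0\le t_1\le\dots\le t_n\le T$. It defines the zigzag module
\[
H(X_0)\leftarrow H(X_0\cap X_1)\to H(X_1)\leftarrow\dots\to H(X_n),
\]
in which both arrows between $X_{j-1}$ and $X_j$ are stamped with the time $t_j$. If these two complexes are nested, one of the arrows is an identity and can be omitted. By Gabriel's theorem, the module is a direct sum of interval modules, and the multiset of intervals is unique \cite{carlsson}. Each interval gives a \emph{bar} $(b,d)$, formed by the stamps of the two arrows that delimit it. The \emph{diagram} is the multiset of bars. We always identify diagrams that differ only in bars with $b=d$.

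\paragraph{Distances.} Consider a partial matching between two diagrams. Charge $|b-b'|+|d-d'|$ for each matched pair $(b,d),(b',d')$, and $d-b$ for each unmatched bar. The \emph{$1$-Wasserstein distance} $W_1$ is the least possible sum of the charges. The \emph{bottleneck distance} $d_B$ uses the charges $\max\{|b-b'|,|d-d'|\}$ and $(d-b)/2$, and is the least possible value of the largest charge. Both are metrics, and $d_B\le W_1$.

\subsection{Diagrams from linearly interpolated filtering functions}
\label{sec:interp}

\paragraph{Filtering functions.} Let $\FF\subseteq\R^{N|K|}$ be the set of arrays $v=(v(\sigma)_i)_{\sigma\in K,\,1\le i\le N}$ such that $v(\sigma)_i\ge v(\tau)_i$ whenever $\sigma\subseteq\tau$. It is a closed convex cone with non-empty interior. Put $v(\sigma)_0=v(\sigma)_T=0$, and define
\[
\psi_i(t):=\max\{0,1-|t-i|\},\qquad
\hat v_\sigma:=\sum_{i=1}^N v(\sigma)_i\,\psi_i,\qquad
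\omega:=\sum_{i=1}^N\psi_i .
\]
Thus $\hat v_\sigma$ is the piecewise-linear interpolation of $v(\sigma)$, and $\omega(t)=\min\{t,1,T-t\}$ on $[0,T]$.

\paragraph{Thresholding.} For a threshold $\epsilon>0$, let $K_t(v)$ be the subcomplex of simplices $\sigma$ such that $\hat v_\sigma>\epsilon$ on $(t,t+\eta)$ for some $\eta>0$. The function $t\mapsto K_t(v)$ is right-continuous and has finitely many jumps. Its successive values and its jump times form a timed sequence, whose diagram we denote by $D_\epsilon(v)$. This is the diagram called $\mathrm{PH}_p(S(v))$ in \cite{fbb}, where each jump is performed one simplex at a time (Remark~\ref{rem:agree}). Note that $D_\epsilon(v)=D_1(v/\epsilon)$.

\section{Theoretical contributions}

\subsection{The exact Lipschitz locus}
\label{sec:local}

Fix $\epsilon>0$ and write $D:=D_\epsilon$. After a small perturbation of $v$, the complex seen near time $t$ lies between
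\[
K^>_t(v):=\{\sigma:\hat v_\sigma(t)>\epsilon\}
\qquad\text{and}\qquad
K^\ge_t(v):=\{\sigma:\hat v_\sigma(t)\ge\epsilon\}.
\]
These two complexes decide whether a simplex that touches the threshold can affect the diagram.

\begin{definition}[Contacts]
\label{def:contact}
A \emph{contact} of $v\in\FF$ is a pair $(\sigma,t)$ with $\dim\sigma\in\{p,p+1\}$ and $\hat v_\sigma(t)=\epsilon$. It is \emph{degenerate} if one of the following holds:
\begin{itemize}
\item[(D1)] $t\in[k,k+1]$ for an integer $k$ with $v(\sigma)_k=v(\sigma)_{k+1}=\epsilon$;
\item[(D2)] $\dim\sigma=p$, $t$ is an integer, and $v(\sigma)_{t-1},v(\sigma)_{t+1}\ge\epsilon$;
\item[(D3)] $\dim\sigma=p+1$, $t$ is an integer, and $v(\sigma)_{t-1},v(\sigma)_{t+1}\le\epsilon$.
\end{itemize}
It is \emph{essential} if one of the following holds:
\begin{itemize}
\item[(E1)] $\dim\sigma=p$, and $\sigma$ has a non-zero coefficient in some cycle of $Z(K_t^\ge(v))$;
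\item[(E2)] $\dim\sigma=p+1$, and $\partial\sigma\notin B(K_t^>(v))$.
\end{itemize}
\end{definition}

The exclusion set $\cN_p$ of \cite{fbb} is the set of filtering functions with a degenerate contact.\footnote{There, (D2) and (D3) are written with strict inequalities. The cases of equality fall under (D1), so the set is the same.} Theorem~3.9 of that paper states that $D:(\FF,\|\cdot\|_\infty)\to(\text{diagrams},d_B)$ is locally Lipschitz outside $\cN_p$.

\begin{definition}[Essential exclusion set]
\label{def:E}
Let $\cE_p\subseteq\cN_p$ be the set of $v\in\FF$ with a contact that is both degenerate and essential. For $v\notin\cE_p$, define
\[
\Lambda(v):=\max\left\{\frac{\omega(t)}{|v(\sigma)_{k+1}-v(\sigma)_k|}\ \middle|\
\begin{array}{l}(\sigma,t)\text{ is an essential contact of }v,\\ k\in\{0,\dots,N\},\ t\in[k,k+1]\end{array}\right\},
\]
with $\max\emptyset:=0$. No essential contact of $v$ satisfies (D1), so the denominators are non-zero and the set is finite.
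\end{definition}

\begin{theorem}
\label{thm:local}
The map $D$ is locally Lipschitz at $v\in\FF$, for $d_B$ or equivalently for $W_1$, if and only if $v\notin\cE_p$. More precisely:
\begin{enumerate}
\item[(i)] If $v\notin\cE_p$ and $\Lambda'>\Lambda(v)$, then for all $w,w'$ in some neighbourhood of $v$ in $\FF$,
\[
d_B\big(D(w),D(w')\big)\le\Lambda'\,\|w-w'\|_\infty,
\qquad
W_1\big(D(w),D(w')\big)\le2\Lambda'\,\|w-w'\|_1 .
\]
\item[(ii)] If $v\notin\cE_p$ and $\Lambda'<\Lambda(v)$, the first inequality fails on every neighbourhood of $v$.
\item[(iii)] If $v\in\cE_p$, every neighbourhood of $v$ contains a point at which $D$ is discontinuous for $d_B$.
\end{enumerate}
\end{theorem}

In particular, $\cE_p$ is the closure of the set of discontinuities of $D$. The pair $(K_t^>(v),K_t^\ge(v))$ changes $O(N|K|)$ times as $t$ varies, so membership in $\cE_p$ and the value $\Lambda(v)$ can be found with polynomially many rank computations. The next example shows that $\cE_p$ can be strictly smaller than $\cN_p$, and that taking the closure is necessary.

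\begin{example}
Let $K$ be the boundary of a triangle, with edges $e_1,e_2,e_3$, and take $p=1$, $N=3$, $\epsilon=1$. Let $v(e_1)=(2,1,2)$ and $v(e_2)=(2,a,0)$ with $0\le a\le2$, and give every other simplex the values $(2,2,2)$. The bars are the maximal time intervals on which all three edges are present. The contact $(e_1,2)$ is degenerate, so $v\in\cN_1$ for every $a$. It is essential only when $a\ge1$.
For $a<1$, the map $D$ is locally Lipschitz at $v$, with $\Lambda(v)=1/(2-a)$. For $a>1$, lowering $v(e_1)_2$ breaks a bar at time $2$, so $D$ is discontinuous at $v$. For $a=1$, a small perturbation can break off only a short bar, so $D$ is continuous at $v$ without being Lipschitz near $v$.
\end{example}

\subsection{Stability across the exclusion set}
\label{sec:global}

A given filtering function belongs to $\cE_p$ for only finitely many thresholds. This suggests comparing two filtering functions at all thresholds together.

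\begin{theorem}
\label{thm:global}
Let $c_i:=1+2\min\{i,N+1-i\}$. For all $v,w\in\FF$,
\begin{equation}
\label{eq:global}
\int_0^\infty W_1\big(D_\epsilon(v),D_\epsilon(w)\big)\,\mathrm d\epsilon
\ \le\sum_{\substack{\sigma\in K\\ \dim\sigma\in\{p,p+1\}}}\ \sum_{i=1}^N c_i\,|v(\sigma)_i-w(\sigma)_i|
\ \le\ (N+2)\,\|v-w\|_1 .
\end{equation}
The weights are optimal for every $p$ and $N$: if any one $c_i$ is lowered, the first inequality fails for the complex formed by a $(p+1)$-simplex and its faces.
\end{theorem}

This is a zigzag counterpart of the cellular Wasserstein stability theorem of Skraba and Turner \cite{skraba}. By Markov's inequality, the thresholds at which the two diagrams are more than $\delta$ apart form a set of measure at most $(N+2)\|v-w\|_1/\delta$. No Lipschitz estimate holds in general with an $L^q$ norm in $\epsilon$, $q>1$, on the left. Indeed, in the example that proves optimality, a small perturbation of size $h$ moves the diagram by at least $1$ on a set of thresholds of measure $h$.

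\subsection{Objective optimization}
\label{sec:opt}

Let $G:\R^d\to\FF$ be a parametrization, let $L$ be a real function on diagrams, and put $\cL_\epsilon:=L\circ D_\epsilon\circ G$. We make the following assumptions, whose terminology is recalled in Appendix~\ref{app:bg}.
\begin{itemize}
\item[(A1)] $G$ is locally Lipschitz and definable in $\R_{\mathrm{an},\exp}$.
\item[(A2)] For each $m$, the function $(b_1,d_1,\dots,b_m,d_m)\mapsto L(\{(b_j,d_j)\}_{j=1}^m)$ is Lipschitz and globally subanalytic on the set where $0\le b_j\le d_j\le T$ for all $j$.
\item[(A3)] The step sizes $\gamma_k>0$ satisfy $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\end{itemize}
As in \cite{fbb}, for an almost everywhere differentiable function $f$ we write $\partial f(\theta)$ for the convex hull of the limits of $\nabla f$ along sequences tending to $\theta$. We call $\theta$ \emph{critical} if $0\in\partial f(\theta)$. At a fixed threshold, the usual conclusion for SSD can fail even without noise.

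\begin{proposition}
\label{prop:counter}
Let $p=0$, $N=3$, $\epsilon=1$ and $L=\sum_{(b,d)}(d-b)^2$. There are a complex $K$ and a map $G:\R^2\to\FF$ satisfying (A1) with the following property. For every $\theta_0$ with $\|\theta_0\|>1$ and all step sizes satisfying (A3), the iterates $\theta_{k+1}\in\theta_k-\gamma_k\,\partial\cL_1(\theta_k)$ are bounded, none of their limit points is critical, and $\cL_1(\theta_k)$ does not converge.
\end{proposition}

Theorem~\ref{thm:global} offers a remedy. Let $\rho$ be a Lipschitz semialgebraic probability density with compact support in $(0,\infty)$, for instance an arbitrarily narrow tent around the intended threshold. Define the \emph{averaged loss}
\[
\bL(\theta):=\int_0^\infty\cL_\epsilon(\theta)\,\rho(\epsilon)\,\mathrm d\epsilon .
\]
Backpropagation at a random threshold ignores the jumps of $\cL_\epsilon$, so it is in general a biased estimator of $\nabla\bL$. We correct it as follows.

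\begin{definition}[Jump-corrected gradient]
\label{def:estimator}
Let $a_1(\theta)<\dots<a_r(\theta)$ be the distinct positive coordinates of $G(\theta)$, and put $a_0:=0$. Draw $j$ uniformly from $\{1,\dots,r\}$, and then $\epsilon$ uniformly from $(a_{j-1},a_j)$. Set
\[
\hat g(\theta):=r\Big[(a_j-a_{j-1})\,\rho(\epsilon)\,\nabla\cL_\epsilon(\theta)
+\rho(a_j)\big(\cL_{a_j-}(\theta)-\cL_{a_j+}(\theta)\big)\,\nabla a_j(\theta)\Big],
\]
where $\cL_{a\pm}$ are the one-sided limits in the threshold. If $r=0$, set $\hat g(\theta):=0$.
\end{definition}

One sample involves three diagrams. Its first term is a multiple of the gradient computed in \cite{fbb}.

\begin{theorem}
\label{thm:ssd}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] $\bL$ is locally Lipschitz on all of $\R^d$, and definable in $\R_{\mathrm{an},\exp}$.
\item[(ii)] For almost every $\theta$, the vector $\hat g(\theta)$ is almost surely defined and $\mathbb E\,\hat g(\theta)=\nabla\bL(\theta)$. On each bounded set of such $\theta$, its norm is bounded by a deterministic constant.
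\item[(iii)] Let $\theta_0$ have a density, and let $\theta_{k+1}=\theta_k-\gamma_k\big(\hat g(\theta_k)+\xi_k\big)$, where $\xi_k$ has a fixed centred non-degenerate Gaussian law and all draws are independent. Suppose the iterates are almost surely bounded. Then, almost surely, every limit point of $(\theta_k)$ is critical for $\bL$, and $\bL(\theta_k)$ converges.
\end{enumerate}
\end{theorem}

No genericity of $G$ is needed. Its coordinates may coincide, and $G^{-1}(\cE_p)$ may have positive measure for some thresholds.

\subsection{Applications}

We specialize to the two constructions used in \cite{fbb}. For a vertex $\nu$, let $n_\nu$ be the number of simplices of dimension $p$ or $p+1$ that contain it.

\paragraph{Upper-star extension.} Vertex values $x(\nu)_i\in\R$ define $v(\sigma)_i=\min_{\nu\in\sigma}x(\nu)_i$. If $x'$ defines $v'$ in the same way, then $|v(\sigma)_i-v'(\sigma)_i|\le\sum_{\nu\in\sigma}|x(\nu)_i-x'(\nu)_i|$. Hence
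\begin{equation}
\label{eq:vertex}
\int_0^\infty W_1\big(D_\epsilon(v),D_\epsilon(v')\big)\,\mathrm d\epsilon\le\sum_{\nu,i}n_\nu\,c_i\,|x(\nu)_i-x'(\nu)_i| .
\end{equation}

\paragraph{Vietoris--Rips extension.} Moving points $x(\nu)_i$ in a Euclidean space and a fixed $R>0$ define $v(\sigma)_i=2R-\operatorname{diam}\{x(\nu)_i:\nu\in\sigma\}$. The threshold $\epsilon$ selects the Rips scale $2R-\epsilon$. A diameter changes by at most the sum of the displacements of the points, so \eqref{eq:vertex} holds with $|\cdot|$ the Euclidean norm.

\medskip
Both extensions are Lipschitz and semialgebraic, so they preserve (A1). The coverage losses $\sum(d-b)$ and $\sum\max\{0,d-b-\Delta\}^2$ of \cite{fbb} satisfy (A2). Theorem~\ref{thm:ssd} therefore applies to their averages over the Rips scale.

\section{Conclusions}

We have determined where the interpolated zigzag diagram is locally Lipschitz and with which constant, and we have bounded its variation across the remaining set by a sharp integral inequality. That inequality yields a convergence guarantee for threshold-averaged losses, whereas the same guarantee is false at a fixed threshold. Theorem~\ref{thm:local} is exact for the diagram on $\FF$; a particular loss or parametrization may be regular on a larger set. As in \cite{davis}, the convergence theorem assumes bounded iterates. We have not tested the corrected gradient numerically.

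\appendix

\section{Related work}
\label{app:related}

\paragraph{Differentiable zigzag persistence.} The closest work is \cite{fbb}. The map $D$, the set $\cN_p$ and the two mechanisms of discontinuity, a broken bar and a plateau at the threshold, all come from that paper. Our Lemma~\ref{lem:erase} plays the role of its lemmas on ties and detours. Like its proof, ours follows the diagram along segments, a technique that goes back to \cite{cem} and is also used in \cite{skraba}.

\paragraph{Stability.} Ordinary persistence is stable in the bottleneck distance \cite{ceh} and in Wasserstein distances \cite{skraba}. For zigzag persistence, stability is known for level sets of real functions \cite{cdm} and with respect to interleavings of modules \cite{botnan,bjerkevik}. These results do not give \eqref{eq:global}, since nearby filtering functions need not produce modules that are closely interleaved in time. Kim and M\'emoli \cite{kim} and Dey and Samaga \cite{deysamaga} obtain stable invariants of time-varying data by treating the scale as a further persistence parameter. Theorem~\ref{thm:global} also lets the scale vary, but it compares the zigzag diagrams themselves at equal thresholds.

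\paragraph{Updating zigzag barcodes.} The rearrangement of bars in Lemma~\ref{lem:cut} is described by the injective and surjective diamond principles of Maria and Oudot \cite{maria}. The order on endpoints that it uses comes from the filtrations of \cite{carlsson}, and Dey and Hou \cite{deyhou} study these updates algorithmically. We rederive the rearrangement for completeness; what we add is the bound on its Wasserstein cost. Linear relations are an established tool in this area, see for example \cite{burghelea}.

\paragraph{Smoothing and stochastic gradients.} Bendich, Bubenik and Wagner \cite{bendich} stabilize discontinuous outputs of persistence computations by convolution, which gives Lipschitz continuity in the variables that are convolved. Here, averaging a single scalar gives Lipschitz continuity in all the filtering values. Boundary corrections to pathwise gradients appear in \cite{lee}. Subanalytic integration was used to analyse stochastic subgradient methods in \cite{bolte}.

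\section{Further background}
\label{app:bg}

A set or function is \emph{globally subanalytic} if it is definable in the expansion $\R_{\mathrm{an}}$ of the real field by restricted analytic functions. Adding the exponential gives $\R_{\mathrm{an},\exp}$. Both structures are o-minimal and contain the semialgebraic sets. We use the following standard facts \cite{vdd}. Definable maps are closed under composition. A bounded definable function of one variable has one-sided limits. Given a definable map on $\R^d$ and finitely many definable sets, there are finitely many disjoint open sets, covering $\R^d$ up to a null set, on which the map is $C^1$ and each of which is contained in or disjoint from every given set. We also use two theorems.

\begin{proposition}[{\cite{clr}; \cite[Thm.~1.3]{cluckers}}]
\label{prop:integration}
Let $f:X\times\R\to\R$ be globally subanalytic, with $f(x,\cdot)$ integrable for every $x\in X$. Then $x\mapsto\int_\R f(x,y)\,\mathrm dy$ belongs to the algebra generated by the globally subanalytic functions on $X$ and the logarithms of the positive ones. In particular, it is definable in $\R_{\mathrm{an},\exp}$.
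\end{proposition}

\begin{proposition}[{\cite[Cor.~5.9]{davis}, applied to definable functions}]
\label{prop:davis}
Let $f:\R^d\to\R$ be locally Lipschitz and definable in an o-minimal structure. Let $\theta_{k+1}=\theta_k-\gamma_k(g_k+\zeta_k)$, with $g_k\in\partial f(\theta_k)$ and step sizes satisfying (A3). Suppose that the iterates are almost surely bounded. Suppose also that, given the past, $\zeta_k$ has mean zero and second moment at most $q(\theta_k)$, for a function $q$ bounded on bounded sets. Then, almost surely, every limit point of $(\theta_k)$ is critical for $f$, and $f(\theta_k)$ converges.
\end{proposition}

\section{Theoretical details}
\label{app:proofs}

\subsection{Modifying a sequence of complexes}

For a diagram $D$ and $s\le t$, let $\rk_D(s,t)$ be the number of bars $(b,d)$ with $b\le s$ and $t<d$. By inclusion--exclusion, this function determines $D$.

\begin{lemma}[Erasure]
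\label{lem:erase}
Let $P,Y,Q$ be consecutive complexes of a timed sequence, with both transitions at the same time. Suppose that
\begin{equation}
\label{eq:erase}
Z(P)\cap Z(Q)\subseteq Z(Y)\qquad\text{and}\qquad B(Y)\subseteq B(P)+B(Q).
\end{equation}
Then erasing $Y$ from the sequence does not change the diagram.
\end{lemma}

\begin{proof}
Regard each arrow of a zigzag module as a linear relation from its left space to its right space. For two nodes, let $R$ be the composite of the relations between them, and consider
\[
\dim\{x:(x,y)\in R\text{ for some }y\}-\dim\{x:(x,0)\in R\}.
\]
This number is additive under direct sums. For an interval module it equals $1$ if the interval contains both nodes, and $0$ otherwise. It therefore equals $\rk_D(s,t)$ when the nodes are the complexes reached after all transitions of time at most $s$, respectively at most $t$. Neither of these is the node to be erased.

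The relation between consecutive complexes $P,Q$ is
\[
R(P,Q)=\{([z],[z]):z\in Z(P)\cap Z(Q)\}\subseteq H(P)\oplus H(Q).
\]
So it suffices to show that $R(P,Y)$ followed by $R(Y,Q)$ equals $R(P,Q)$. The composite contains $R(P,Q)$ by the first inclusion in \eqref{eq:erase}. Conversely, an element of the composite has the form $([z],[z'])$, with $z\in Z(P)\cap Z(Y)$, $z'\in Z(Y)\cap Z(Q)$ and $z-z'\in B(Y)$. Write $z-z'=y-y'$ with $y\in B(P)$ and $y'\in B(Q)$. The cycle $z-y=z'-y'$ lies in $Z(P)\cap Z(Q)$ and represents both classes.
\end{proof}

\begin{remark}
\label{rem:agree}
Condition \eqref{eq:erase} holds whenever $P\cap Q\subseteq Y\subseteq P\cup Q$. In \cite{fbb}, a jump of $K_t(v)$ is performed one simplex at a time, and no simplex changes twice during the jump. The intermediate complexes can therefore be erased one by one, which gives $\mathrm{PH}_p(S(v))=D_\epsilon(v)$.
\end{remark}

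Let $Y$ and $Y'=Y\sqcup\{\sigma\}$ be subcomplexes. Exactly one of three cases occurs:
\begin{itemize}
\item $\dim\sigma=p$, the simplex $\sigma$ occurs in a cycle of $Y'$, and $H(Y)\to H(Y')$ is injective with one-dimensional cokernel;
\item $\dim\sigma=p+1$, $\partial\sigma\notin B(Y)$, and $H(Y)\to H(Y')$ is surjective with one-dimensional kernel;
\item $Z(Y)=Z(Y')$ and $B(Y)=B(Y')$.
\end{itemize}
In the first two cases we call $\sigma$ \emph{active over $Y$}. The number of bar endpoints at an arrow is the sum of the dimensions of its kernel and cokernel. A transition between $Y$ and $Y'$ thus carries one endpoint if $\sigma$ is active, and none otherwise.

The next lemma bounds the cost of an erasure that violates \eqref{eq:erase}. Steps 1 and 2 of its proof recover the rearrangement of \cite{maria}.

\begin{lemma}[Size of a jump]
\label{lem:cut}
Let $P,Y,P$ be consecutive complexes of a timed sequence, with both transitions at time $c$, and let $P$ and $Y$ differ by one simplex. Then erasing $Y$ moves the diagram by at most $2\min\{c,T-c\}$ in $W_1$.
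\end{lemma}

\begin{proof}
Lemma~\ref{lem:erase} applies unless $Y$ is obtained from $P$ by removing an active $p$-simplex or by adding an active $(p+1)$-simplex. In the first case the module contains $V\hookleftarrow V'\hookrightarrow V$, with $V'$ a hyperplane of $V$. In the second case the dual module, which has the same bars, has this form. So let $\mathbb V$ be a zigzag module on nodes $0,\dots,n$, zero at both ends, with space $V$ at node $k$. We compare it with the module $\mathbb V'$ obtained by joining the halves $\mathbb V_{\le k}$ and $\mathbb V_{\ge k}$ through $V\hookleftarrow V'\hookrightarrow V$, both new arrows having stamp $c$.

\medskip\noindent\textbf{Step 1 (changes of basis).}
Label an interval $[\ell,k]$ with $\ell\ge1$ by $x=\ell$ if the arrow between $\ell-1$ and $\ell$ points to the right, and by $x=-\ell$ otherwise. Let $\mathbb I_x$ be the corresponding interval module on the nodes $0,\dots,k$. If $x\le x'$, there is a morphism $\mathbb I_{x'}\to\mathbb I_x$ that is the identity at node $k$. Indeed, if $|x'|>|x|$ then $x'>0$ and $\mathbb I_{x'}$ is a submodule of $\mathbb I_x$. If $|x|>|x'|$ then $x<0$ and $\mathbb I_x$ is a quotient of $\mathbb I_{x'}$. If $|x|=|x'|$ the modules coincide.

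A \emph{left basis} of $V$ consists of generators, at node $k$, of the summands that reach $k$ in some interval decomposition of $\mathbb V_{\le k}$. Each vector carries the label of its summand. Let $e\ne e'$ be vectors of a left basis, with labels $x\le x'$. Replacing $e'$ by $e'+\alpha e$ gives a left basis with the same labels. To see this, apply to the decomposition the automorphism $\mathrm{id}+\alpha\phi$, where $\phi$ is the above morphism from the summand of $e'$ to that of $e$, extended by zero, so that $\phi^2=0$. \emph{Right bases} and their labels $y$ are defined in the same way from $\mathbb V_{\ge k}$, numbering the nodes from the right end.

\medskip\noindent\textbf{Step 2 (the new bars).}
An interval decomposition of $\mathbb V$ gives a basis of $V$ that is both left and right. Conversely, along any such basis the decompositions of the two halves glue to a decomposition of $\mathbb V$. Choose such a basis with the fewest vectors outside $V'$, and call these vectors $e_1,\dots,e_m$. If $x_j\le x_l$ and $y_j\le y_l$ for some $j\ne l$, we could replace $e_l$ by a vector $e_l+\alpha e_j\in V'$, contradicting minimality. We may therefore assume that
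\[
x_1<\dots<x_m,\qquad y_1>\dots>y_m .
\]
Rescale the $e_j$ so that they have the same image in $V/V'$, and put $f_j:=e_{j+1}-e_j$ for $j<m$. Together with the basis vectors already in $V'$, the $f_j$ form a basis of $V'$.

By Step 1, applied for decreasing $j$, replacing $e_1,\dots,e_m$ by $e_1,f_1,\dots,f_{m-1}$ gives a left basis with labels $x_1,\dots,x_m$. By Step 1, applied for increasing $j$, replacing them by $f_1,\dots,f_{m-1},e_m$ gives a right basis with labels $y_1,\dots,y_m$. These two bases contain the same basis of $V'$, so they glue to a decomposition of $\mathbb V'$. If $(b_j,d_j)$ is the bar of $e_j$ in $\mathbb V$, then in $\mathbb V'$ these $m$ bars are replaced by
\[
(b_1,c),\qquad (b_2,d_1),\ \dots,\ (b_m,d_{m-1}),\qquad (c,d_m),
\]
and all other bars are unchanged.

\medskip\noindent\textbf{Step 3 (the cost telescopes).}
Since $x_j$ increases, $|x_j|$ first falls and then rises. The stamps are monotone along the module, so $b_1,\dots,b_m$ is non-increasing up to its minimum and non-decreasing afterwards. Match each $(b_j,d_j)$ with the new bar listed with death $d_j$, and leave $(b_1,c)$ unmatched. The cost is
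\[
(c-b_1)+\sum_{j<m}|b_{j+1}-b_j|+(c-b_m)=2\big(c-\min_jb_j\big)\le2c .
\]
Symmetrically, $d_1,\dots,d_m$ first rises and then falls. Matching by births and leaving $(c,d_m)$ unmatched costs $2(\max_jd_j-c)\le2(T-c)$.
\end{proof}

A \emph{track} is a right-continuous function $t\mapsto X(t)$ from $\R$ to the subcomplexes of $K$, with finitely many jumps, that is empty outside $[0,T)$. Its values and jump times form a timed sequence, with diagram $D(X)$. Subdividing an interval of constancy only inserts identity arrows, so it does not affect $D(X)$.

\begin{lemma}[Adding one simplex]
\label{lem:interval}
Let $X,X'$ be tracks with $X'(t)=X(t)\sqcup\{\sigma\}$ for $t\in[a,b)$ and $X'(t)=X(t)$ otherwise. Let $\lambda$ be the measure of the set of $t\in[a,b)$ for which $\sigma$ is active over $X(t)$. Call $[a,b)$ a \emph{cut} if $\sigma$ is active at all its times and
\[
\text{either}\quad\dim\sigma=p,\ \ \sigma\in X(a-)\cap X(b),
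\qquad\text{or}\quad\dim\sigma=p+1,\ \ \sigma\notin X(a-)\cup X(b).
\]
If $[a,b)$ is not a cut, then $W_1(D(X),D(X'))\le\lambda$. If it is a cut, then $W_1(D(X),D(X'))\le\lambda+2\min\{c,T-c\}$ for every $c\in[a,b]$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (free moves).}
A \emph{move} adds $\sigma$ on an interval $[s,s')$ on which the current track has a constant value $Y$. Put $Y':=Y\sqcup\{\sigma\}$, and let $P$ and $Q$ be the current values just before $s$ and at $s'$. Call the move \emph{free} if $\sigma$ is inactive over $Y$, or $\dim\sigma=p$ and $\sigma\notin P\cap Q$, or $\dim\sigma=p+1$ and $\sigma\in P\cup Q$. We claim that a free move changes the diagram by at most $s'-s$ if $\sigma$ is active, and does not change it otherwise.

Suppose first that $\sigma$ is inactive, or $\dim\sigma=p$ and $\sigma\notin Q$, or $\dim\sigma=p+1$ and $\sigma\in P$. In each case
\[
B(Y')\subseteq B(P)+B(Y)\qquad\text{and}\qquad Z(Y')\cap Z(Q)\subseteq Z(Y).
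\]
Consider the timed sequence $\dots,P,Y',Y,Q,\dots$ with transitions at times $s\le u\le s'$. For $u=s$, Lemma~\ref{lem:erase} erases $Y'$ and gives the diagram before the move. For $u=s'$, it erases $Y$ and gives the diagram after the move. The module does not depend on $u$. The transition at $u$ carries one endpoint if $\sigma$ is active and none otherwise, which proves the claim. The remaining cases are symmetric, using $P,Y,Y',Q$.

\medskip\noindent\textbf{Step 2 (ordering the moves).}
Split $[a,b)$ into consecutive intervals $I_1,\dots,I_m$ on which $X$ is constant. If $\dim\sigma\notin\{p,p+1\}$, all moves are free. Otherwise choose a \emph{pivot} $I_j$. For $\dim\sigma=p$, make the moves in the order
\[
I_1,\dots,I_{j-1},\quad I_m,\dots,I_{j+1},\quad I_j .
\]
For $\dim\sigma=p+1$, use the reverse order. At each move other than the pivot, the neighbouring value on the side of the pivot lacks $\sigma$ if $\dim\sigma=p$, and contains $\sigma$ if $\dim\sigma=p+1$. So these moves are free.

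If $[a,b)$ is not a cut, choose as pivot an interval where $\sigma$ is inactive, or else $I_1$ or $I_m$, at an end where the displayed condition of the statement fails. The pivot move is then free too, and the total cost is at most $\lambda$.

If $[a,b)$ is a cut, refine the subdivision so that the pivot is an interval $[s,s')$ with $X$ constant near $[s,s']\subset(a,b)$. We can take $s$ arbitrarily close to $c$. At the pivot move we have $P=Q=Y'$ if $\dim\sigma=p$, and $P=Q=Y$ if $\dim\sigma=p+1$. One of the two tracks is thus constant near $[s,s']$, while the other differs from it by $\sigma$ on $[s,s')$. In the latter, move the transition at $s'$ back to $s$, at cost at most $s'-s$, and apply Lemma~\ref{lem:cut}. The total cost is at most $\lambda+2\min\{s,T-s\}$. Let $s\to c$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:local}}

\begin{remark}
\label{rem:active}
Let $(\sigma,t)$ be a contact of $v$. If $\sigma$ is active over a complex $Y$ with $K^>_t(v)\subseteq Y\subseteq K^\ge_t(v)$, then the contact is essential. This is because $Z(Y\cup\{\sigma\})\subseteq Z(K_t^\ge(v))$ and $B(K_t^>(v))\subseteq B(Y)$.
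\end{remark}

\begin{lemma}[Semicontinuity]
\label{lem:closed}
For each $\sigma$, the set of $(v,t)\in\FF\times[0,T]$ such that $(\sigma,t)$ is an essential contact of $v$ is closed. The set $\cE_p$ is closed, and $\Lambda$ is upper semicontinuous on its complement.
\end{lemma}

\begin{proof}
Being a contact is a closed condition. If $(v_n,t_n)\to(v,t)$, then for large $n$ we have $K^\ge_{t_n}(v_n)\subseteq K_t^\ge(v)$ and $K^>_t(v)\subseteq K^>_{t_n}(v_n)$. Hence (E1) and (E2) pass to the limit. Conditions (D1)--(D3) are also closed, and $[0,T]$ is compact, so $\cE_p$ is closed.

Let $v_n\to v\notin\cE_p$ with $\Lambda(v_n)\ge\Lambda'>0$. Along a subsequence, $\Lambda(v_n)$ is attained at a fixed pair $\sigma,k$ and at times $t_n\to t\in[k,k+1]$. Then $(\sigma,t)$ is an essential contact of $v$, so $v(\sigma)_{k+1}\ne v(\sigma)_k$. Passing to the limit gives $\Lambda(v)\ge\Lambda'$.
\end{proof}

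\begin{lemma}[Raising one coordinate]
\label{lem:coordinate}
Let $w,w'\in\FF$ differ only in that $w'(\sigma)_i=w(\sigma)_i+h$, with $h>0$. If $\dim\sigma\notin\{p,p+1\}$, then $D(w)=D(w')$. Otherwise the following hold, with $|\cdot|$ denoting Lebesgue measure.
\begin{enumerate}
\item[(i)] $W_1(D(w),D(w'))\le\big|\{t:\hat w_\sigma(t)\le\epsilon\le\hat w'_\sigma(t)\}\big|+2\min\{i,T-i\}\,\mathbf 1\big[w(\sigma)_i\le\epsilon\le w'(\sigma)_i\big]$.
\item[(ii)] If the segment $[w,w']$ avoids $\cE_p$ and $\Lambda\le\Lambda'$ on it, then $W_1(D(w),D(w'))\le2\Lambda'h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The track of $w'$ is obtained from that of $w$ by adding $\sigma$ on a set $J\subseteq[i-1,i+1)$. This set is a finite union of intervals $[a,b)$ with disjoint closures, and $\hat w_\sigma\le\epsilon\le\hat w'_\sigma$ on these closures. Let $A\subseteq J$ be the set of times $t$ at which $\sigma$ is active over $K_t(w)$. We apply Lemma~\ref{lem:interval} to the intervals one at a time; the terms $\lambda$ add up to $|A|$. If $\dim\sigma\notin\{p,p+1\}$, then $A$ is empty and the diagrams agree.

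\emph{Claim: if $[a,b)$ is a cut, then $i\in[a,b]$, and both values $w(\sigma)_{i\pm1}$ are $\ge\epsilon$ when $\dim\sigma=p$ and $\le\epsilon$ when $\dim\sigma=p+1$.}

Let $\dim\sigma=p$ and $f:=\hat w_\sigma$. Then $f\le\epsilon$ on $[a,b]$, while $f>\epsilon$ just to the left of $a$ and just to the right of $b$. So $f(a)=f(b)=\epsilon$. If $b<i$, then $f$ would be constant on $[i-1,i]$, where it is affine, contradicting $f>\epsilon$ to the right of $b$. Likewise $a>i$ is impossible. Now either $a=i-1$ and $f(i-1)=\epsilon$, or $f$ decreases on $[i-1,i]$ and $f(i-1)>\epsilon$. Symmetrically, $f(i+1)\ge\epsilon$.

Let $\dim\sigma=p+1$ and $f:=\hat w'_\sigma$. Then $f>\epsilon$ on $[a,b]$ except at finitely many points, while $f\le\epsilon$ just to the left of $a$ and just to the right of $b$. So $f(a)=f(b)=\epsilon$, and $f$ is not affine on $[a,b]$. Hence $a<i<b$, and $f$ increases on $[i-1,i]$ and decreases on $[i,i+1]$. This gives $w(\sigma)_{i\pm1}=f(i\pm1)\le\epsilon$ and proves the Claim.

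(i) By the Claim, at most one interval is a cut, and if there is one then $w(\sigma)_i\le\epsilon\le w'(\sigma)_i$. Use Lemma~\ref{lem:interval} with $c=i$.

(ii) For $0\le x\le h$, let $w^x$ be $w$ with the coordinate $(\sigma,i)$ raised by $x$. For $t\in(i-1,i+1)$, define $x(t)$ by
\begin{equation}
\label{eq:x}
\hat w_\sigma(t)+x(t)\,\psi_i(t)=\epsilon .
\end{equation}
Let $t\in A\cap(i-1,i+1)$. Then $x(t)\in[0,h]$, the pair $(\sigma,t)$ is a contact of $w^{x(t)}$, and $K_t^>(w^{x(t)})\subseteq K_t(w)\subseteq K_t^\ge(w^{x(t)})$. By Remark~\ref{rem:active}, this contact is essential.

Suppose some $[a,b)$ is a cut, and let $t\to i$ within $(a,b)\subseteq A$. By Lemma~\ref{lem:closed}, $(\sigma,i)$ is an essential contact of $w^{x(i)}$. By the Claim, it satisfies (D2) or (D3). Then $w^{x(i)}\in\cE_p$, contrary to the hypothesis. So there is no cut, and $W_1(D(w),D(w'))\le|A|$.

At a non-integer $t\in A$, differentiating \eqref{eq:x} shows that $-x'(t)\psi_i(t)$ is the slope at $t$ of the interpolation of $w^{x(t)}(\sigma)$. The contact is essential and $\psi_i\le\omega$, so the definition of $\Lambda$ gives $\Lambda'|x'(t)|\ge1$. On each of the intervals $(i-1,i)$ and $(i,i+1)$, the function $x$ is a quotient of affine functions, hence monotone, and it maps the points of $A$ into $[0,h]$. Therefore $|A|\le\Lambda'\int_A|x'|\le2\Lambda'h$.
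\end{proof}

\begin{remark}[Coordinate paths]
\label{rem:path}
Let $w,w'\in\FF$. Their coordinatewise maximum $u$ lies in $\FF$. Raise the coordinates of $w$ to those of $u$ one at a time, in order of non-decreasing dimension of the simplex. Faces are raised before their cofaces, so every intermediate point lies in $\FF$. Do the same for $w'$. The result is a path from $w$ to $w'$ inside the box they span, along which each coordinate changes at most once, by $|w(\sigma)_i-w'(\sigma)_i|$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $d_B\le W_1$, the first sentence follows from (i) and (iii).

\medskip\noindent\textbf{Step 1 (the Wasserstein bound).}
Let $v\notin\cE_p$ and $\Lambda'>\Lambda(v)$. By Lemma~\ref{lem:closed}, there is an open sup-norm ball around $v$ whose intersection $U$ with $\FF$ avoids $\cE_p$ and satisfies $\Lambda\le\Lambda'$. For $w,w'\in U$, the path of Remark~\ref{rem:path} stays in $U$. Summing Lemma~\ref{lem:coordinate}(ii) along it gives the second inequality of (i). In particular, $D$ is continuous on $U$.

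\medskip\noindent\textbf{Step 2 (the bottleneck bound).}
Let $\Pi(w)$ be the product of all the factors $w(\sigma)_i-\epsilon$ and all the determinants
\[
\det\begin{pmatrix}w(\sigma)_k-\epsilon&w(\sigma)_{k+1}-\epsilon\\ w(\tau)_k-\epsilon&w(\tau)_{k+1}-\epsilon\end{pmatrix},
\qquad\sigma\ne\tau,\quad0\le k\le N .
\]
This is a non-zero polynomial. Where it does not vanish, all crossings of the threshold occur at distinct non-integer times. The set $U$ is convex with non-empty interior, so such points are dense in it. By continuity, it suffices to treat $w,w'\in U$ with $\Pi(w)\ne0$.

Put $w_s:=w+s(w'-w)$ for $0\le s\le1$. The polynomial $\Pi(w_s)$ has finitely many zeros. On an interval of $s$ free of zeros, the crossings and their order are constant, and hence so is the zigzag module. Each bar endpoint is then the crossing time $t(s)\in(k,k+1)$ of a fixed simplex $\sigma$ that is active over $K^>_{t(s)}(w_s)$. By Remark~\ref{rem:active}, $(\sigma,t(s))$ is an essential contact of $w_s$. Implicit differentiation gives
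\[
|t'(s)|=\frac{|\hat w'_\sigma(t(s))-\hat w_\sigma(t(s))|}{|w_s(\sigma)_{k+1}-w_s(\sigma)_k|}
\le\frac{\omega(t(s))\,\|w'-w\|_\infty}{|w_s(\sigma)_{k+1}-w_s(\sigma)_k|}
\le\Lambda'\|w'-w\|_\infty .
\]
Thus $s\mapsto D(w_s)$ is Lipschitz for $d_B$, with constant $\Lambda'\|w'-w\|_\infty$, on each such interval. It is continuous by Step 1, so the same bound holds on $[0,1]$. This proves (i).

\medskip\noindent\textbf{Step 3 (isolating an essential contact).}
Let $(\sigma,t)$ be an essential contact of an arbitrary $v\in\FF$. For $|\eta|<\delta$ and $1\le i\le N$, define
\[
v^{\delta,\eta}(\mu)_i:=v(\mu)_i+
\begin{cases}
\eta&\text{if }\mu=\sigma,\\
\delta&\text{if }\mu\ne\sigma\text{ and }\dim\mu\le p,\\
-\delta&\text{if }\mu\ne\sigma\text{ and }\dim\mu\ge p+1.
\end{cases}
\]
The shift of a face is at least the shift of any of its cofaces, so $v^{\delta,\eta}\in\FF$. Each interpolation changes by its shift times $\omega$, and $\omega(t)>0$. Fix a sufficiently small $\delta>0$. Then no simplex other than $\sigma$ has value $\epsilon$ at time $t$, and those with value above $\epsilon$ form the complex
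\[
Y:=\big(K_t^>(v)\cup\{\mu\in K_t^\ge(v):\dim\mu\le p\}\big)\setminus\{\sigma\}.
\]
Hence there is an open interval $I\subseteq(0,T)$ containing $t$, independent of $\eta$, on which the track of $v^{\delta,\eta}$ takes only the values $Y$ and $Y':=Y\cup\{\sigma\}$. The $p$-simplices of $Y'$ are those of $K_t^\ge(v)$, and the $(p+1)$-simplices of $Y$ are those of $K_t^>(v)$. Since the contact is essential, $\sigma$ is active over $Y$.

\medskip\noindent\textbf{Step 4 (optimality of the constant).}
Let $v\notin\cE_p$. We may assume $\Lambda(v)>0$. Let $\sigma,t,k$ attain $\Lambda(v)$, put $m:=v(\sigma)_{k+1}-v(\sigma)_k$, and apply Step 3. For $s\in(k,k+1)$, let
\[
\eta(s):=\frac{\epsilon-\hat v_\sigma(s)}{\omega(s)}=-\frac{m(s-t)}{\omega(s)} .
\]
As $s\to t$, we have $\eta(s)\to0$ and $\eta'(s)\to-m/\omega(t)\ne0$. Choose an open interval $I'\subseteq I\cap(k,k+1)$, with $t$ in its closure, on which $\eta'\ne0$ and $|\eta|<\delta$.

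For $s\in I'$, put $u_s:=v^{\delta,\eta(s)}$. At a time $z\in I'$, the interpolation of $u_s(\sigma)$ equals $\epsilon+\omega(z)(\eta(s)-\eta(z))$, which crosses $\epsilon$ only at $z=s$. So $D(u_s)$ has exactly one endpoint in $I'$, namely $s$, and the other end of that bar lies outside $I'$. For $s'$ close enough to $s$, every matching with $D(u_{s'})$ charges this bar at least $|s-s'|$. Therefore
\[
\liminf_{s'\to s}\frac{d_B(D(u_s),D(u_{s'}))}{\|u_s-u_{s'}\|_\infty}\ge\frac1{|\eta'(s)|}.
\]
The right-hand side tends to $\Lambda(v)$ as $s\to t$. Since $\|u_s-v\|_\infty\le\delta$ and $\delta$ is arbitrarily small, (ii) follows.

\medskip\noindent\textbf{Step 5 (discontinuities).}
Let $v\in\cE_p$, and apply Step 3 to a contact $(\sigma,t)$ that is essential and degenerate. We show that $D$ is discontinuous at $v^{\delta,0}$ for every small $\delta$, which proves (iii). In each case below we choose $s<s'$ in $I$ such that the track of $v^{\delta,0}$ is constant near $[s,s']$. Then $D(v^{\delta,0})$ has no endpoint in $[s,s']$, so every diagram close enough to it in $d_B$ has the same value of $\rk(s,s')$. It suffices to show that arbitrarily small values of $\eta$ change this rank.
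\begin{itemize}
\item If (D1) holds, take $s<s'$ in $I\cap(k,k+1)$. Near $[s,s']$ the track equals $Y$ for $\eta=0$, and $Y'$ for $\eta>0$. The ranks are $\beta(Y)\ne\beta(Y')$.
\item If (D2) holds and (D1) does not, then $t$ is a strict local minimum of $\hat v_\sigma$. Take $s<t<s'$ close to $t$. For $\eta=0$ the track equals $Y'$ near $[s,s']$, and the rank is $\beta(Y')$. For $\eta<0$ the track equals $Y$ at time $t$, so the rank is at most $\beta(Y)=\beta(Y')-1$.
\item If (D3) holds and (D1) does not, then $t$ is a strict local maximum. Take $s<t<s'$ close to $t$. For $\eta=0$ the track equals $Y$ near $[s,s']$, and the rank is $\beta(Y)$. For $\eta>0$ the track equals $Y'$ at time $t$, so the rank is at most $\beta(Y')=\beta(Y)-1$. \qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of Section~\ref{sec:global}}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{The inequality.} Since $D_\epsilon(v)=D_1(v/\epsilon)$, Theorem~\ref{thm:local} shows that the integrand is continuous except possibly at the coordinates of $v$ and $w$. In particular, it is measurable. By Remark~\ref{rem:path} and the triangle inequality, we may assume that $w$ is obtained from $v$ by raising one coordinate $(\sigma,i)$ by $h>0$. If $\dim\sigma\notin\{p,p+1\}$, the integrand vanishes. Otherwise, integrate Lemma~\ref{lem:coordinate}(i) over $\epsilon$. By Fubini's theorem, its first term contributes at most
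\[
\int_0^T\big(\hat w_\sigma(t)-\hat v_\sigma(t)\big)\,\mathrm dt=h\int_0^T\psi_i(t)\,\mathrm dt=h .
\]
Its second term contributes at most $2\min\{i,T-i\}\,h$. The sum is $c_ih$, and $c_i\le T+1=N+2$.

\emph{Optimality.} Let $K$ consist of a $(p+1)$-simplex $\tau$ and its faces, and let $0<h<1/6$. In both $v$ and $w$, give every proper face the value $1/h$ at the times $1,\dots,N$, and give $\tau$ the value $0$ at all times other than $i$. Set $v(\tau)_i=1$ and $w(\tau)_i=1+h$. The weighted sum in \eqref{eq:global} equals $c_ih$.

If a function $f(b,d)$ is $1$-Lipschitz for the $\ell^1$ norm and vanishes when $b=d$, then its sums over two diagrams differ by at most their $W_1$ distance. We use two such functions.

For $0<\epsilon<1$, take $f(b,d)=d-b$, whose sum is the time integral of the Betti number. The simplex $\tau$ lowers the Betti number by one while it is present. It is present for a time $2(1-\epsilon)$ under $v$, and $2(1-\epsilon/(1+h))$ under $w$. Hence $W_1\ge2\epsilon h/(1+h)$.

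For $1<\epsilon<1+h$, put $\alpha:=\epsilon h<2h$ and $s:=1-\epsilon/(1+h)<h$. Then
\[
D_\epsilon(v)=\{(\alpha,T-\alpha)\},\qquad D_\epsilon(w)=\{(\alpha,i-s),\ (i+s,T-\alpha)\},
\]
with one more bar $(\alpha,T-\alpha)$ in both diagrams if $p=0$. Taking $f(b,d)=\big||d-i|-|b-i|\big|$ gives
\[
W_1\ge(T-2s-2\alpha)-|T-2i|\ge2\min\{i,T-i\}-6h .
\]
The integral is therefore at least $h/(1+h)+h\,(2\min\{i,T-i\}-6h)=c_ih-O(h^2)$. Let $h\to0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:opt}}

\begin{remark}
\label{rem:L}
Every diagram $D_\epsilon(v)$ has at most $m_0:=T|K|$ bars, since each simplex enters or leaves at most $T$ times. Take an optimal matching for $W_1$ between two such diagrams, and pair each unmatched bar $(b,d)$ with $(b,b)$. This lists the two diagrams as vectors of at most $2m_0$ bars, whose $\ell^1$ distance equals their $W_1$ distance. Under (A2), $L$ is thus bounded and Lipschitz for $W_1$ on the set of all diagrams $D_\epsilon(v)$.
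\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $K$ consist of $22$ isolated vertices. The bars are the intervals of presence of the vertices, so the loss is a sum over the vertices.

For $\phi\in[0,2\pi)$, give the first vertex the values $(1+\cos\phi,\,1+\sin\phi,\,2)$, and let $\ell(\phi)\in[0,16]$ be its contribution to the loss. For $\phi\ne0$ this vertex has no degenerate contact, and every linear piece that meets the threshold has slope of absolute value at least $1$. By Theorem~\ref{thm:local}(i) and Remark~\ref{rem:L}, $\ell$ is Lipschitz on $(0,2\pi)$. For small $\phi\ge0$ there is the single bar $(1/(1+\cos\phi),7/2)$, so $\ell(0)=\ell(0+)=9$. As $\phi\to2\pi$ there are two bars, which tend to $(1/2,2)$ and $(2,7/2)$, so $\ell(2\pi-)=9/2$.

Put $\kappa:=9/(4\pi)$ and $h(\phi):=\ell(\phi)+\kappa\phi$. Then $h(0)=h(2\pi-)=9$, so $h$ is a Lipschitz function on the circle, with values in $[0,21]$. Give each of the other $21$ vertices the values $(y,y,y)$, where
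\[
y:=\frac{2}{4-\sqrt{10-h(\phi)/21}}\ge2 .
\]
Each of them has the single bar $(1/y,4-1/y)$, of squared length $10-h(\phi)/21$. We obtain a Lipschitz, globally subanalytic loop $u(\phi)$ in $\FF$, along which the loss equals $\ell(\phi)+210-h(\phi)=210-\kappa\phi$.

Define $G(\theta):=\min\{1,\|\theta\|\}\,u(\arg\theta)$ and $G(0):=0$, with $\arg\theta\in[0,2\pi)$. This map satisfies (A1). For $\|\theta\|>1$ we have $\cL_1(\theta)=210-\kappa\arg\theta$. Write $\theta^\perp$ for the rotation of $\theta$ by $\pi/2$. Then $\partial\cL_1(\theta)=\{-\kappa\,\theta^\perp/\|\theta\|^2\}$ throughout this region, including the ray where $\cL_1$ jumps. In particular, the region contains no critical point.

The iterates satisfy $\|\theta_{k+1}\|^2=\|\theta_k\|^2+\kappa^2\gamma_k^2/\|\theta_k\|^2$. By (A3), their norms increase to a finite limit larger than $1$, so they are bounded and no limit point is critical. At step $k$ the angle advances by $\arctan(\kappa\gamma_k/\|\theta_k\|^2)$. These increments tend to zero and have infinite sum. Hence $\cL_1(\theta_k)$ accumulates at every point of $[210-9/2,\,210]$.
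\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ssd}]
(i) Write $\bL=\Phi\circ G$, where $\Phi(v):=\int_0^\infty L(D_\epsilon(v))\rho(\epsilon)\,\mathrm d\epsilon$. Let $C_L$ be the Lipschitz constant from Remark~\ref{rem:L}. By Theorem~\ref{thm:global},
\[
|\Phi(v)-\Phi(w)|\le C_L\,\|\rho\|_\infty\,(N+2)\,\|v-w\|_1\qquad\text{for all }v,w\in\FF .
\]
So $\bL$ is locally Lipschitz.

As in \cite[Sec.~3.2]{fbb}, partition $\FF$ according to the signs of the numbers $v(\sigma)_i-1$ and the order, ties included, of the crossing times at threshold $1$. There are finitely many pieces, and they are semialgebraic. On each piece the sequence of complexes is constant, and the jump times are rational functions of $v$. By (A2), $L\circ D_1$ is globally subanalytic. Hence so is $(v,\epsilon)\mapsto L(D_1(v/\epsilon))\rho(\epsilon)$, extended by zero to $\epsilon\le0$. By Proposition~\ref{prop:integration}, $\Phi$ is definable in $\R_{\mathrm{an},\exp}$, and by (A1) so is $\bL$.

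\medskip
(ii) Put $F(\theta,\epsilon):=\cL_\epsilon(\theta)$. This function is bounded and definable, so its one-sided limits in $\epsilon$ exist. There is an open set $\Omega\subseteq\R^d$ of full measure on which $G$ is $C^1$ and on which the order, ties included, of $0$ and the coordinates of $G$ is locally constant. On $\Omega$, the number $r$ is locally constant, and each $a_j$ with $j\ge1$ is locally a coordinate of $G$.

Suppose $a_{j-1}(\theta)<\epsilon<a_j(\theta)$. No coordinate of $u:=G(\theta)/\epsilon$ equals $1$, so $u\notin\cE_p$ at threshold $1$. Every linear piece of the interpolation of $G(\theta)$ that meets $\epsilon$ has one end at most $a_{j-1}$ and the other at least $a_j$. Hence $\Lambda(u)\le\epsilon/(a_j-a_{j-1})$. By Theorem~\ref{thm:local}(i) and Remark~\ref{rem:L}, $F$ is Lipschitz near $(\theta,\epsilon)$, with constant at most
\begin{equation}
\label{eq:band}
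\frac{C}{a_j(\theta)-a_{j-1}(\theta)},
\end{equation}
where $C$ is uniform for $\theta$ in a bounded set and $\epsilon\in\operatorname{supp}\rho$.

Let $V$ be an open ball whose closure lies in $\Omega$. The band $\{(\theta,\epsilon):\theta\in V,\ a_{j-1}(\theta)<\epsilon<a_j(\theta)\}$ is a bi-Lipschitz image of the convex set $V\times(0,1)$. By \eqref{eq:band}, the function $F\rho$ has uniformly bounded local Lipschitz constants on the band. It is therefore Lipschitz there, and it extends to a Lipschitz function $f_j$ on $\R^{d+1}$. By the theorems of Rademacher and Fubini, for almost every $\theta\in V$ the gradient $\nabla_\theta f_j(\theta,\epsilon)$ exists for almost every $\epsilon$. At such a point $\theta$, dominated convergence and the continuity of $f_j$ give the Leibniz formula
\[
\nabla\int_{a_{j-1}}^{a_j}f_j\,\mathrm d\epsilon
=\int_{a_{j-1}}^{a_j}\nabla_\theta f_j\,\mathrm d\epsilon
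+f_j(\theta,a_j)\nabla a_j-f_j(\theta,a_{j-1})\nabla a_{j-1}.
\]
For $\epsilon>a_r$ the diagram is empty. This range contributes $L(\emptyset)\int_{a_r}^\infty\rho$ to $\bL$, with gradient $-L(\emptyset)\rho(a_r)\nabla a_r$. Summing, and using $\nabla a_0=0$, we find that for almost every $\theta$,
\[
\nabla\bL(\theta)=\sum_{j=1}^r\left[\int_{a_{j-1}}^{a_j}\nabla\cL_\epsilon(\theta)\,\rho(\epsilon)\,\mathrm d\epsilon
+\rho(a_j)\big(\cL_{a_j-}(\theta)-\cL_{a_j+}(\theta)\big)\nabla a_j(\theta)\right].
\]
The right-hand side is $\mathbb E\,\hat g(\theta)$.

In the first term of $\hat g$, the factor $a_j-a_{j-1}$ cancels the denominator of \eqref{eq:band}. The second term is bounded on bounded sets because $F$ and $\rho$ are bounded and $G$ is locally Lipschitz. Since $r\le N|K|$, the bound on $\|\hat g\|$ follows.

\medskip
(iii) The point $\theta_0$ has a density, and each step adds an independent non-degenerate Gaussian vector. By induction, every $\theta_k$ is almost surely defined and has a density. Almost surely, then, all iterates lie in the full-measure set of (ii). Put
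\[
g_k:=\nabla\bL(\theta_k)\in\partial\bL(\theta_k),\qquad\zeta_k:=\hat g(\theta_k)-g_k+\xi_k .
\]
By (ii), given the past, $\zeta_k$ has mean zero, and its second moment is bounded by a function of $\theta_k$ that is bounded on bounded sets. By (i), Proposition~\ref{prop:davis} applies to $\bL$ and gives the conclusion.
\end{proof}

\end{document}
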